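\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\title{The cost of characterizability in belief revision: \\ tight bounds for a fixed number of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A class of revision operators defined by minimization over partial orders may have no finite characterization by postulates, but it has one for each fixed number $n$ of propositional variables. The cost of such a characterization is measured by the largest number of revision terms in a postulate, in the framework of Tur\'an and Yaggie. For $n \ge 3$, their non-characterizable class of disconnected orders is shown to cost exactly $2^n-2$. Their candidate for a natural example, the 2-dimensional orders, costs $2^n+O(1)$, and the largest cost of any class is $2^{n+1}-O(1)$. Two constructions show that their approach cannot give such bounds. One class covered by their theorem costs only $n+O(1)$, and the disconnected orders are defined by universal monadic second-order sentences of length $O(\log n)$.
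\end{abstract}

\section{Introduction}

Representation theorems in the AGM tradition \cite{AGM,KM} describe a class of revision operators by a short list of postulates, which is the same for every propositional language. Tur\'an and Yaggie \cite{TY14} formalized the notion of a postulate and showed that some classes have no such list. If the number $n$ of variables is fixed, however, every class in their framework can be described by postulates depending on $n$. \emph{How large do these postulates have to be?}

The result of \cite{TY14} is the following; the definitions are recalled in the next two sections.

\begin{theorem} \cite{TY14} \label{th:ty}
If a family ${\cal R}$ of regular partial orders contains all extended double crowns and no extended crown, then no finite set of postulates characterizes the ${\cal R}$-revision operators for all $n$.
\end{theorem}

Their example is the family of orders that become disconnected when the minimal elements are removed. They suggest the 2-dimensional orders as a candidate for a more natural one. The proof translates postulates into universal monadic second-order logic. With its parameters made explicit, it gives a lower bound of order $\log n$ on the length of the translated sentence.

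We count the terms $K*\mu$ in a postulate, that is, the revisions whose outcomes it compares. Three are enough for the postulates of Katsuno and Mendelzon \cite{KM}.

\begin{problem}
Given a family ${\cal R}$, how many revision terms per postulate are needed to characterize the ${\cal R}$-revision operators over $n$ variables?
\end{problem}

For $n \ge 3$ the answer is exactly $2^n-2$ for the disconnected orders, and it is $2^n+O(1)$ for the 2-dimensional orders. Thus the candidate of \cite{TY14} is not only non-characterizable: both classes are asymptotically within a factor of two of the worst possible. For each fixed $d \ge 3$ the orders of dimension at most $d$ need $\Theta(2^n)$ terms.

We also determine how far the argument of \cite{TY14} can be taken. The hypothesis of Theorem~\ref{th:ty} forces $n-2$ revision terms for $n \ge 4$, and a construction using a Gray code shows that it does not force more than $n+5$. The translation loses still more, as the disconnected orders have defining sentences of length $O(\log n)$.

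The closest earlier work, besides \cite{TY14}, is its sequel \cite{TY15}. It shows that for partial orders characterizability is equivalent to definability in a fragment of monadic second-order logic, and gives further examples. For distance-based revision, Schlechta \cite{S} and Ben-Naim \cite{B} rule out characterizations that apply the operator a bounded number of times. Their idea of changing an operator where a given condition does not look is also the basis of our lower bounds. Knoblauch \cite{Kn} shows that conditions on boundedly many alternatives do not characterize 2-dimensional preferences. That is a different restriction, as a single revision may involve all truth assignments. We are not aware of earlier tight bounds in terms of $n$ for the classes considered here.

Our upper bounds concern the number of revision terms, and not the number or the length of the postulates. The additive constant for dimension 2 and the leading constant for higher dimensions remain open.

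\section{Preliminaries}

Let $U=\{0,1\}^n$ be the set of truth assignments. Formulas are identified with their sets of models. All partial orders are finite, and $\min_R S$ is the set of minimal elements of $S$ in the order $R$.

\begin{definition} (Regular orders and their operators \cite{TY14})
A partial order is \emph{regular} if its size is a power of 2 and each minimal element is below each non-minimal one. A regular order $R$ on $U$ determines the knowledge base $K=\min_R U$ and the revision operator $K *_R \varphi=\min_R \varphi$. For a family ${\cal R}$ of regular orders, closed under isomorphism, the \emph{${\cal R}$-revision operators} are the operators $*_R$ with $R\in{\cal R}$.
\end{definition}

The operator determines the order, since $u<v$ iff $\min_R\{u,v\}=\{u\}$ for distinct $u,v$.

A regular order is \emph{disconnected} if the comparability graph of its non-minimal elements has at least two components. A \emph{crown} has upper elements $a_1,\ldots,a_s$ and lower elements $b_1,\ldots,b_s$, where $s\ge2$, and its only relations are $b_i<a_i$ and $b_{i+1}<a_i$, with indices modulo $s$. An \emph{extended crown} is a regular order whose non-minimal elements form a crown. In an \emph{extended double crown} they form two crowns with no relations between them. The families of extended double crowns and extended crowns are denoted by ${\cal R}_0$ and ${\cal R}_1$, respectively.

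The \emph{dimension} of an order is the least number of linear extensions whose intersection it is. Let ${\cal D}_d$ be the family of regular orders of dimension at most $d$. Placing an antichain below an order of dimension at most $d$, where $d\ge2$, keeps the dimension at most $d$.

\section{Postulates and their cost}

\begin{definition} (Postulate \cite{TY14})
A \emph{postulate} is a first-order sentence over $U$ with unary predicates $K$, $\varphi_1,\ldots,\varphi_\ell$ and $K*\mu_1,\ldots,K*\mu_m$, each $\mu_j$ being a Boolean combination of the $\varphi_i$. We call the $\varphi_i$ its \emph{formula variables} and the $K*\mu_j$ its \emph{revision terms}. An operator satisfies the postulate if the sentence is true for every choice of $\varphi_1,\ldots,\varphi_\ell$.
\end{definition}

Our results hold whether or not equality is allowed in postulates. By \cite{KM}, there is a finite set of postulates satisfied exactly by the operators $*_R$ with $R$ regular. It consists of (R1)--(R5), (R7) and (R8) of that paper, to which we add the satisfiability of $K$. Each of these has at most two formula variables and three revision terms. We call them the \emph{basic postulates}.

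\begin{definition} (Cost)
A set of postulates \emph{characterizes ${\cal R}$ over $n$ variables} if, for every knowledge base over $n$ variables, the operators satisfying it are exactly the ${\cal R}$-revision operators. Let $r_{\cal R}(n)$ be the least $m$ for which there is such a set with at most $m$ revision terms in each postulate. Let $v_{\cal R}(n)$ be defined in the same way for formula variables.
\end{definition}

If one finite set of postulates works for all $n$, then both functions are bounded.

\section{Bounds for non-characterizable classes}

The first theorem deals with the example and the candidate of \cite{TY14}.

\begin{theorem} \label{th:main}
Let $n\ge3$.

\emph{a)} If ${\cal R}$ is the family of disconnected regular orders, then $r_{\cal R}(n)=2^n-2$ and $v_{\cal R}(n)=n$.

\emph{b)} If ${\cal R}={\cal D}_2$, then $2^n-2\le r_{\cal R}(n)\le 2^n+O(1)$ and $v_{\cal R}(n)=n$.
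\end{theorem}

These values should be compared with the worst case.

\begin{theorem} \label{th:max}
Let $n\ge3$. Every family of regular orders has $v_{\cal R}(n)\le n$ and $r_{\cal R}(n)\le 2^{n+1}-2$. Some family has $r_{\cal R}(n)\ge 2^{n+1}-6$.
\end{theorem}

In higher dimensions the cost is exponential even if some orders of too large dimension are tolerated.

\begin{theorem} \label{th:dim}
Let $d\ge3$ and $1\le k\le d/2$. Let ${\cal R}$ be a family of regular orders containing ${\cal D}_d$ and no order of dimension $d+k$ or more. Then for all sufficiently large $n$
\[ r_{\cal R}(n)\ \ge\ \frac{2^n-2d}{4k}-2 . \]
\end{theorem}

The case $k=1$ applies to ${\cal D}_d$ itself. The next theorem is a quantitative form of Theorem~\ref{th:ty}, and it is best possible up to an additive constant.

\begin{theorem} \label{th:crown}
Let $n\ge4$.

\emph{a)} If ${\cal R}$ contains ${\cal R}_0$ and is disjoint from ${\cal R}_1$, then $r_{\cal R}(n)\ge n-2$ and $v_{\cal R}(n)\ge n-2$.

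\emph{b)} The family ${\cal R}_0$ has $r_{{\cal R}_0}(n)\le n+5$.
\end{theorem}

The last theorem shows that the length of monadic second-order definitions does not reflect Theorem~\ref{th:main} \emph{a)}. The gap is doubly exponential.

\begin{theorem} \label{th:mso}
For every $n\ge2$ there is a universal monadic second-order sentence of length $O(\log n)$, over the language of $\le$ and equality, which holds in a regular order with $2^n$ elements iff the order is disconnected.
\end{theorem}

\section{Certificate lemma}

Fix a family ${\cal R}$ and a regular order $R\notin{\cal R}$ on $U$. A \emph{rival} of $R$ is an order $R'\in{\cal R}$ on $U$ with the same minimal elements. A set $S$ \emph{separates} $R$ from $R'$ if $\min_R S\ne\min_{R'}S$.

\begin{definition} (Certificate)
A \emph{certificate} for $R$ is a list of nonempty subsets of $U$ such that every rival is separated from $R$ by one of them.
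\end{definition}

This is a variant of the teaching sets of learning theory \cite{GK}. Let $c_{\cal R}(n)$ be the least $m$ such that every regular order on $U$ outside ${\cal R}$ has a certificate with at most $m$ sets.

\begin{lemma} \label{lem:cert}
Let $n\ge3$. Then
\[ c_{\cal R}(n)\le r_{\cal R}(n)\le\max(c_{\cal R}(n),3) \qquad\textrm{and}\qquad v_{\cal R}(n)\le n. \]
Furthermore, every regular $R\notin{\cal R}$ on $U$ has a certificate whose sets are unions of cells of one partition of $U$ into at most $2^{v_{\cal R}(n)}$ cells.
\end{lemma}

\emph{Proof} Consider a characterization over $n$ variables and an order $R\notin{\cal R}$. As the operator determines the order, $*_R$ is not an ${\cal R}$-revision operator. So it violates one of the postulates for some $\varphi_1,\ldots,\varphi_\ell$. The nonempty sets among $\mu_1,\ldots,\mu_m$ form a certificate: a rival not separated by them would give every predicate the same interpretation, and would violate the postulate too. These sets are unions of cells of the partition generated by $\varphi_1,\ldots,\varphi_\ell$. This proves the first inequality and the last statement.

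For the upper bounds we use $n$ formula variables. For $u\in U$ let $\chi_u$ be the conjunction containing $\varphi_i$ if $u_i=1$ and $\neg\varphi_i$ otherwise, and let $\chi_S=\bigvee_{u\in S}\chi_u$. Given $R\notin{\cal R}$ with a shortest certificate $S_1,\ldots,S_m$, let $P_R$ say that the following do not all hold:
\begin{enumerate}
\item every $\chi_u$ is satisfiable,
\item $K$ is equivalent to $\chi_{\min_R U}$,
\item $K*\chi_{S_j}$ is equivalent to $\chi_{\min_R S_j}$ for $j=1,\ldots,m$.
\end{enumerate}
The operator $*_R$ violates $P_R$ when the $\varphi_i$ are the propositional variables. Suppose that $*_{R'}$ violates $P_R$ for some $R'\in{\cal R}$. By condition 1, the map $x\mapsto(\varphi_1(x),\ldots,\varphi_n(x))$ is a permutation of $U$. By conditions 2 and 3, it takes $R'$ to a rival not separated from $R$ by any $S_j$, a contradiction. Hence the basic postulates and the postulates $P_R$ characterize ${\cal R}$ over $n$ variables. $\Box$

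\medskip

The inequality $c_{\cal R}(n)\le r_{\cal R}(n)$ remains true for postulates that use arbitrary fixed relations on truth assignments, such as Hamming distance. It also remains true if revision terms may be nested inside revising formulas, provided that all of them are counted. In both cases a rival that is not separated still gives all predicates the same values.

We will use two immediate facts. If $R'$ arises from $R$ by adding relations, then
\begin{equation} \label{eq:add}
\textrm{$S$ separates them iff some new relation $u<v$ has $u\in S$, $v\in\min\nolimits_R S$.}
\end{equation}
If $R'$ arises by deleting a single cover relation $u<v$, then
\begin{equation} \label{eq:del}
\textrm{$S$ separates them iff $v\in S$ and $u$ is the only element of $S$ below $v$ in $R$.}
\end{equation}

The \emph{strip} of length $t$ has elements $p_1,\ldots,p_t$, with $p_i<p_j$ iff $j\ge i+2$. Adding one relation $p_i<p_{i+1}$ to it gives a partial order. By (\ref{eq:add}), a set detecting this change contains $p_i$ and $p_{i+1}$, and no $p_j$ with $j<i$.

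\medskip

\emph{Proof of Theorem~\ref{th:max}} For each non-minimal element $x$ of $R$ take the sets $\{y: y\not<x\}$ and $\{y:y\ge x\}$. Suppose that they do not separate a rival $R'$. The first set shows that no new element is below $x$ in $R'$. The second has $x$ as its only minimal element, so everything above $x$ in $R$ is above $x$ in $R'$. The relations involving minimal elements are fixed by regularity. Thus $R'=R$, which is impossible. So $c_{\cal R}(n)\le 2(2^n-1)$, and Lemma~\ref{lem:cert} gives the upper bounds.

Now let $R$ be the strip of length $t=2^n-1$ with a least element added, and let ${\cal R}$ consist of all regular orders not isomorphic to $R$. We get $2t-4$ rivals by adding one relation $p_i<p_{i+1}$ or by deleting one cover relation $p_i<p_{i+3}$. In either case $i$ is the least index occurring in a separating set. The set contains $p_{i+1}$ in the first case, and by (\ref{eq:del}) it omits $p_{i+1}$ in the second. So no set separates two of these rivals, and $c_{\cal R}(n)\ge2t-4=2^{n+1}-6$. $\Box$

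\section{Proof of Theorem~\ref{th:main}}

\subsection*{Disconnected orders}

Let $R$ be a regular order that is not disconnected. If it is an antichain, it has no rivals. Otherwise take a spanning tree of the comparability graph of its non-minimal elements. The edges of the tree, as two-element sets, form a certificate of size at most $2^n-2$.

For the lower bound let $R$ consist of a least element, a greatest element $a$, and an antichain $b_1,\ldots,b_{2^n-2}$ between them. Deleting any one relation $b_i<a$ gives a rival. By (\ref{eq:del}), a set separating it contains $b_i$ and no other $b_j$. So every certificate has at least $2^n-2$ sets. If these are unions of cells, then the $b_i$ lie in different cells. As $2^n-2>2^{n-1}$, Lemma~\ref{lem:cert} gives part \emph{a)}.

\subsection*{Dimension 2: the lower bound}

An order has dimension at most 2 iff its incomparability graph has a transitive orientation \cite{DM}. Such an orientation has the following property.
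\begin{quote}
$(\dagger)$ If $x$ and $y$ are comparable and $w$ is incomparable with both, then the edges $xw$ and $yw$ both point to $w$ or both point away from $w$.
\end{quote}
Conversely, by a theorem of Ghouila-Houri \cite{GH}, if there is an orientation satisfying $(\dagger)$, then there is a transitive one.

For even $t\ge6$, let $G$ be the strip of length $t$ together with an element $q$ such that $p_1<q<p_t$ and $q$ is incomparable with all other $p_i$. These orders belong to the list of 3-irreducible orders \cite{K77,TM}. For $1\le i<t$, let $G^i$ be $G$ with the relation $p_i<p_{i+1}$ added. Let $G^t$ be $G$ with the relation $q<p_t$ deleted.

\begin{lemma} \label{lem:twist}
The order $G$ has dimension at least 3, and $G^1,\ldots,G^t$ have dimension at most 2.
\end{lemma}

\emph{Proof} Suppose that an orientation for $G$ satisfies $(\dagger)$, say with $p_1\to p_2$. Since $p_i<p_{i+2}$, every edge $p_ip_{i+1}$ points to its end with even index. In particular $p_{t-1}\to p_t$. Now $p_1<q$ gives $q\to p_2$, and $q<p_t$ gives $p_{t-1}\to q$. As $p_2<p_{t-1}$, this contradicts $(\dagger)$.

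The strip is the intersection of the linear orders
\[ L=p_2\,p_1\,p_4\,p_3\cdots p_t\,p_{t-1}, \qquad L'=p_1\,p_3\,p_2\cdots p_{t-1}\,p_{t-2}\,p_t . \]
For $G^t$, insert $q$ at the end of $L$ and immediately after $p_1$ in $L'$. For $G^i$ with $i<t$, form two linear orders, both having $p_1,\ldots,p_i$ before $p_{i+1},\ldots,p_t$. The first follows $L'$ on the first part and $L$ on the second, and has $q$ immediately after $p_1$. The second follows $L$ on the first part and $L'$ on the second, and has $q$ immediately before $p_t$. Their intersection is $G^i$. $\Box$

\medskip

Let $t=2^n-2$ and add a least element to each of these orders. Then $G^1,\ldots,G^t$ are rivals of $G$. If $S$ separates $G^i$, where $i<t$, then $i$ is the least index in $S$ and $p_{i+1}$ is minimal in $S$ with respect to $G$. If $S$ separates $G^t$, then it contains none of $p_1,\ldots,p_{t-2}$, and $p_t$ is not minimal in it. So no set separates two of the rivals, and $c_{{\cal D}_2}(n)\ge 2^n-2$.

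If the sets of a certificate are unions of cells, then $p_1,\ldots,p_{t-1}$ lie in different cells, because each of their indices is the least one in some set. As $2^n-3>2^{n-1}$, we get $v_{{\cal D}_2}(n)=n$.

\subsection*{Dimension 2: the upper bound}

We use the following consequence of Gallai's list of the minimal graphs without a transitive orientation. It can be read off from the infinite families in the list.

\begin{theorem} \cite{Ga} \label{th:gallai}
There is a constant $c_0$ with the following property. Suppose that a graph with more than $c_0$ vertices has no transitive orientation, but all its proper induced subgraphs have one. Then the graph or its complement contains an induced path $p_1,\ldots,p_t$ with $t\ge10$, such that at most $c_0$ vertices are off the path, and each of them is adjacent to all or to none of $p_2,\ldots,p_{t-1}$.
\end{theorem}

Let $R\notin{\cal D}_2$, and let $F$ be a minimal suborder of dimension at least 3. If $|F|\le c_0$, then the two-element subsets of $F$ form a certificate. Otherwise apply Theorem~\ref{th:gallai} to the incomparability graph of $F$. Let $Z$ be the set of elements off the path, and let $W=\{p_2,\ldots,p_{t-1}\}$.

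An element comparable with two incomparable elements is above both or below both. The incomparability graph of $W$ is a path or the complement of a path, so it is connected. Hence each $z\in Z$ is above all of $W$, below all of $W$, or incomparable with all of $W$.

We start the certificate with the $O(1)$ two-element subsets of
\[ E=Z\cup\{p_1,\ldots,p_5,p_{t-2},p_{t-1},p_t\}. \]
In each of the two cases below we add $t+O(1)$ sets, and get a contradiction from a rival $R'$ that is not separated. As $t\le2^n$, this will complete the proof.

\medskip

\emph{Case 1: the path lies in the comparability graph.} It alternates between an antichain $B$ of lower elements and an antichain $A$ of upper elements. Add the sets $A$, $B$, and $A\cup\{b\}$ for $b\in B$. They force $R'$ to agree with $R$ on the path.

For each $z\in Z$ incomparable with $W$, add the antichains $\{z\}\cup(A\cap W)$ and $\{z\}\cup(B\cap W)$. For each $z\in Z$ below $W$, add $\{z\}\cup W$. Let $Z^+$ be the set of elements of $Z$ above $W$, and add $\{a\}\cup Z^+$ for every $a\in A\cap W$. Each element of $B\cap W$ is below an element of $A\cap W$, so these sets force all relations between $Z$ and $W$. The remaining pairs lie in $E$. Thus $R'$ contains $F$ as a suborder, contrary to $R'\in{\cal D}_2$.

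\medskip

\emph{Case 2: the path lies in the incomparability graph.} By the observation on incomparable elements, the direction of a pair $p_i,p_j$ with $j\ge i+2$ does not change when $i$ is decreased or $j$ is increased by one. So, after reversing the numbering if necessary, the path is a strip. Add the sets $\{p_i,p_{i+1},p_{i+2}\}$ for $i\le t-2$.

In $R'$ consecutive elements of the path are incomparable. Also, $p_{i+2}$ is not minimal in $\{p_i,p_{i+1},p_{i+2}\}$, and so $p_i<p_{i+2}$. Thus every $p_i\in W$ satisfies $p_a\le p_i\le p_b$ in both orders, where $a\in\{2,3\}$ and $b\in\{t-2,t-1\}$ have the parity of $i$. The relations of an element $z\in Z$ to $p_a$ and $p_b$ are the same in both orders, and they determine its relation to $p_i$. Hence $R'$ agrees with $F$ on all pairs except possibly some pairs $p_i,p_j$, not both in $E$, with $j-i$ odd and at least 3. In particular, pairs incomparable in $F$ are incomparable in $R'$.

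Take a transitive orientation of the incomparability graph of $R'$ and restrict it to that of $F$. We claim that $(\dagger)$ holds for $F$. Let $x,y,w$ be as in $(\dagger)$. If $x$ and $y$ are comparable in $R'$, we use $(\dagger)$ for $R'$. Otherwise they form one of the exceptional pairs. Then $w$ is not on the path, and at least one of $x,y$ is in $W$. So $w$ is incomparable with every element of $W\cup\{x,y\}$. This set is connected by the relations $p_i<p_{i+2}$ and $p_2<p_5$, which hold in $R'$. By $(\dagger)$ for $R'$, all edges between this set and $w$ have the same direction. This proves the claim. Therefore $F$ has dimension at most 2, a contradiction. $\Box$

\section{Proof of Theorem~\ref{th:dim}}

We use a form of Kelly's dimension product \cite{K81}. Let $e=d-2k$, so that $k+e\ge2$. Given disjoint orders $Q_1,\ldots,Q_k$, let $\hat Q_j$ be $Q_j$ with a new least element 0 and a new greatest element 1. Let $H(Q_1,\ldots,Q_k)$ be the suborder of
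\[ \hat Q_1\times\cdots\times\hat Q_k\times\{0,1\}^e \]
consisting of the following $k+e$ blocks.

For $j\le k$, block $j$ has a lower element $x^-$ and an upper element $x^+$ for every $x\in Q_j$. Both have $x$ in coordinate $j$. The other coordinates are 0 in $x^-$ and 1 in $x^+$. For $j>k$, block $j$ has one lower element, with 1 in coordinate $j$ and 0 elsewhere, and one upper element, with 0 in coordinate $j$ and 1 elsewhere.

\begin{lemma} \label{lem:prod}
If $\dim Q_j\ge2$ for all $j$, then $\dim H(Q_1,\ldots,Q_k)=e+\sum_j\dim Q_j$.
\end{lemma}

\emph{Proof} The upper bound holds for the whole product. For the lower bound, note that each lower element is below all upper elements of the other blocks. So a linear extension can put an upper element before a lower element of the same block in at most one block. We then say that it belongs to that block.

Consider linear extensions whose intersection is $H(Q_1,\ldots,Q_k)$. At least one belongs to each block $j>k$. If $x\not\le y$ in $Q_j$, then some extension has $y^+$ before $x^-$. It belongs to block $j$, and it has $y^-$ before $x^-$. Hence the extensions belonging to block $j$, restricted to its lower elements, have intersection $Q_j$. So there are at least $\dim Q_j$ of them. $\Box$

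\medskip

Let $t$ be the largest even number with $2k(t+1)+2e<2^n$, and assume that $n$ is large enough to have $t\ge6$. Let $R$ be $H(G,\ldots,G)$, built from $k$ copies of the order $G$ of Lemma~\ref{lem:twist}, with an antichain placed below it to make the size $2^n$. Its dimension is at least $3k+e=d+k$, so $R\notin{\cal R}$. Replacing the copies of $G$ by $G^{i_1},\ldots,G^{i_k}$, for any $i_1,\ldots,i_k<t$, gives an order of dimension at most $2k+e=d$. This order is a rival.

Replacing $G$ by $G^i$ in a block adds exactly three relations:
\[ p_i^-<p_{i+1}^-,\qquad p_i^-<p_{i+1}^+,\qquad p_i^+<p_{i+1}^+ . \]
If a set $S$ detects the first in the sense of (\ref{eq:add}), then $i$ is the least index with $p_i^-\in S$. If it detects one of the other two, then $i$ is the least index with $p_i^-\in S$ or $p_i^+\in S$. So $S$ detects at most two values of $i$ in each block.

Fewer than $(t-1)/2$ sets therefore leave some value undetected in every block. By (\ref{eq:add}), they do not separate the rival given by these values. Since $t>(2^n-2e-1)/(2k)-3$, we get
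\[ c_{\cal R}(n)\ \ge\ \frac{t-1}{2}\ \ge\ \frac{2^n-2d}{4k}-2 . \qquad \Box \]

\section{Proof of Theorem~\ref{th:crown}}

For part \emph{a)} we use the switching operation of \cite{TY14}. Let $R$ be the extended crown with $s=2^{n-1}-1$ and two minimal elements. Consider a partition of $U$ into at most $2^{n-3}$ cells. Some cell contains three lower elements of the crown. As $s\ge7$, two of them, $b_i$ and $b_j$, are not cyclically consecutive. Replace the relations $b_i<a_i$ and $b_j<a_j$ by $b_j<a_i$ and $b_i<a_j$. The result is an extended double crown, and no union of cells separates it from $R$. Since $m$ sets generate a partition into at most $2^m$ cells, both bounds follow from Lemma~\ref{lem:cert}.

For part \emph{b)} we have to identify a cycle when only about $\log_2 s$ bits are available for each of its $s$ vertices, and each edge reveals only the bitwise disjunction of the labels of its ends. Gray codes are used for a related problem on cover-free families in \cite{PM}. Here the disjunction will not determine the ends of an edge, but it will give upper bounds on them, and a summation will show that all these bounds are attained.

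The reflected Gray code $g_0=0,g_1,g_2,\ldots$ has the following standard properties \cite{Knuth}. For each $m$, its first $2^m$ terms are the numbers below $2^m$. Each term arises from the previous one by flipping either the lowest bit or the bit immediately above the lowest 1. Write $x\sqsubseteq y$ if every 1-bit of $x$ is a 1-bit of $y$.

\begin{lemma} \label{lem:gray}
Let $o$ be the bitwise disjunction of $g_i$ and $g_{i+1}$. These two numbers have different residues modulo 3, and each is the largest number $x\sqsubseteq o$ with its residue.
\end{lemma}

\emph{Proof} The two numbers are $o$ and $o-2^j$ for some $j$, and no power of 2 is divisible by 3. The statement is clear for $o$. If $j=0$, then the only $x\sqsubseteq o$ exceeding $o-2^j$ is $o$. If $j>0$, then the lowest 1-bit of $o$ is in position $j-1$, so the only such numbers are $o$ and $o-2^{j-1}$. They differ from $o-2^j$ by powers of 2, and so they have other residues. $\Box$

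\medskip

Let $R\notin{\cal R}_0$ be regular, and let $Y$ be its set of non-minimal elements. If $Y$ is empty, there are no rivals. If $Y$ contains a chain $x<y<z$, then $\{x,y\},\{y,z\}$ is a certificate. Otherwise put $B=\min_RY$ and $A=Y\setminus B$, and start the certificate with $Y$. In a rival not separated by $Y$, the lower and upper elements of the two crowns are $B$ and $A$. Thus, in both orders, for every $B'\subseteq B$ the minimal elements of $A\cup B'$ show which elements of $A$ have a neighbor in $B'$.

If some $b\in B$ does not have exactly two neighbors in $A$, add the set $A\cup\{b\}$. If some $a\in A$ has just one neighbor $b\in B$, add $A\cup(B\setminus\{b\})$. If some $a\in A$ has at least three neighbors in $B$, add the pairs formed by $a$ and three of them. In each case we have a certificate.

In the remaining case $Y$ is a disjoint union of crowns. If there are at least three, partition $B$ into nonempty sets $B_1,B_2,B_3$ without dividing any crown. The sets $A\cup B_i$ force at least three components, and so they complete a certificate.

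We are left with a single crown, with $s<2^{n-1}$. Label its lower elements $g_0,\ldots,g_{s-1}$ in cyclic order. Add the sets $A\cup B'$, where $B'$ is
\begin{enumerate}
\item the set of elements whose label has a 1 in position $j$, for $j=0,\ldots,n-2$,
\item the set of elements whose label has a given residue modulo 3,
\item the singleton with label $g_0$, or the singleton with label $g_{s-1}$.
\end{enumerate}
Together with $Y$, these are at most $n+5$ sets. Suppose that they do not separate a rival $R'$.

By the sets of the third kind, the upper element that closes the cycle has the same two neighbors in $R'$ as in $R$. Any other $a\in A$ has neighbors labeled $g_i$ and $g_{i+1}$ in $R$, for some $i$. By the sets of the first two kinds, the labels of its two neighbors in $R'$ have the same bitwise disjunction and the same two residues. By Lemma~\ref{lem:gray}, each of them is at most the one of $g_i,g_{i+1}$ with the same residue.

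Now add up the labels of the neighbors of all $a\in A$. Every lower element has two upper neighbors, so the total is $2(g_0+\cdots+g_{s-1})$ in both orders. Hence all these inequalities are equalities. The labels are distinct, so $R'=R$, a contradiction. Thus $c_{{\cal R}_0}(n)\le n+5$, and Lemma~\ref{lem:cert} applies. $\Box$

\section{Proof of Theorem~\ref{th:mso}}

The comparability graph of the non-minimal elements is definable by fixed first-order formulas, and so is its being empty. It is therefore enough to give an existential monadic second-order sentence of length $O(\log n)$ expressing connectivity for nonempty graphs with at most $2^n$ vertices. We spread a binary counter along the paths from a root. This device is also used in distributed verification \cite{OPR}.

Let $L$ be the least power of 2 greater than $n$. The sentence asserts that there is a coloring of the vertices by residues modulo 3, and there are sets $S$ (start), $D$ (digit) and $C$ (carry), satisfying the conditions below. Here $x\to y$ means that $x$ and $y$ are adjacent and the color of $y$ is the color of $x$ plus one.
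\begin{enumerate}
\item Exactly one vertex has no incoming arc.
\item If $x\to y$, then $C(y)$ is equivalent to $S(y)\vee(C(x)\wedge D(x))$, and $S(y)\wedge C(x)\wedge D(x)$ is false.
\item If a directed walk of length $L$ leads from $x$ to $y$, then $S(y)$ is equivalent to $S(x)$, and $D(y)$ holds iff exactly one of $D(x),C(x)$ holds.
\item Every directed walk of length $L$ meets $S$.
\end{enumerate}
Walks of length $2j$ are expressed in terms of walks of length $j$ by the usual formula
\[ \omega_{2j}(x,y)\ \equiv\ \exists z\,\forall u\,\forall v\,\big[((u=x\wedge v=z)\vee(u=z\wedge v=y))\rightarrow\omega_j(u,v)\big]. \]
The same applies to walks avoiding $S$. Variable names can be reused, so the sentence has length $O(\log L)=O(\log n)$.

Suppose that the graph is connected. Choose a root and color each vertex by its distance from the root modulo 3. Then every arc increases the distance by one. Consider a vertex at distance $aL+b$, where $0\le b<L$. Put it in $S$ if $b=0$, in $D$ if bit $b$ of $a$ is 1, and in $C$ if bits $0,\ldots,b-1$ of $a$ are all 1. As $a<2^n$ and $L>n$, the lowest $L$ bits of $a$ are never all 1. So all four conditions hold.

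Conversely, assume the conditions and suppose that there is a directed cycle. Going around it gives a two-way infinite walk. Along this walk $S$ is nonempty and has period $L$. Take a segment beginning at a vertex of $S$ and ending just before the next one. Its translates by multiples of $L$ are segments of the same kind and length. Read $D$ on each of them as a binary number, lowest bit first. By condition 2, $C$ gives the carries for adding 1 to this number, and there is no overflow. By condition 3, each translate holds the successor of the number in the previous one. This is impossible for numbers of bounded length.

Hence there is no directed cycle. Following arcs backwards from any vertex then leads to the unique vertex of condition 1, and so the graph is connected. $\Box$

\begin{thebibliography}{99}

\bibitem{AGM} C. E. Alchourr\'on, P. G\"ardenfors, D. Makinson: On the logic of theory change: partial meet contraction and revision functions. J. Symbolic Logic 50 (1985), 510--530.

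\bibitem{B} J. Ben-Naim: Lack of finite characterizations for the distance-based revision. KR 2006; arXiv:cs/0606082.

\bibitem{DM} B. Dushnik, E. W. Miller: Partially ordered sets. Amer. J. Math. 63 (1941), 600--610.

\bibitem{Ga} T. Gallai: Transitiv orientierbare Graphen. Acta Math. Acad. Sci. Hungar. 18 (1967), 25--66.

\bibitem{GH} A. Ghouila-Houri: Caract\'erisation des graphes non orient\'es dont on peut orienter les ar\^etes de mani\`ere \`a obtenir le graphe d'une relation d'ordre. C. R. Acad. Sci. Paris 254 (1962), 1370--1371.

\bibitem{GK} S. A. Goldman, M. J. Kearns: On the complexity of teaching. J. Comput. System Sci. 50 (1995), 20--31.

\bibitem{KM} H. Katsuno, A. O. Mendelzon: Propositional knowledge base revision and minimal change. Artificial Intelligence 52 (1991), 263--294.

\bibitem{K77} D. Kelly: The 3-irreducible partially ordered sets. Canad. J. Math. 29 (1977), 367--383.

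\bibitem{K81} D. Kelly: On the dimension of partially ordered sets. Discrete Math. 35 (1981), 135--156.

\bibitem{Kn} V. Knoblauch: Characterizing Paretian preferences. University of Connecticut, Department of Economics Working Paper 2003-30.

\bibitem{Knuth} D. E. Knuth: The Art of Computer Programming, Vol. 4A, Section 7.2.1.1. Addison-Wesley, 2011.

\bibitem{OPR} R. Ostrovsky, M. Perry, W. Rosenbaum: Space-time tradeoffs for distributed verification. SIROCCO 2017.

\bibitem{PM} P. Parida, L. Moura: Cover-free families on graphs. Preprint.

\bibitem{S} K. Schlechta: Coherent Systems. Elsevier, 2004.

\bibitem{TM} W. T. Trotter, J. I. Moore: Characterization problems for graphs, partially ordered sets, lattices, and families of sets. Discrete Math. 16 (1976), 361--381.

\bibitem{TY14} Gy. Tur\'an, J. Yaggie: Non-characterizability of belief revision: an application of finite model theory. arXiv:1403.6512 (2014).

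\bibitem{TY15} Gy. Tur\'an, J. Yaggie: Characterizability in belief revision. IJCAI 2015.

\end{thebibliography}

\end{document}
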